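# How well conditioned can smoothed quantile regression be? A sharp bound for proportional Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Zheng and Zhu smooth the check loss by a generalized multiquadric (GMQ) function. They argue that the cubic decay of its second derivative gives better curvature than exponentially decaying kernels. We determine how large this advantage can be. We consider a linear model with standard Gaussian covariates and $p/n\to\gamma\in(0,1)$. The errors are independent, with finite variance and a positive continuous density, and the loss is held fixed as $n\to\infty$. Take any convex Lipschitz loss with a single minimizer and a bounded continuous second derivative. We prove that if its estimator lies at distance $\eta$ from the quantile regression estimator, then the Hessian at its estimator has condition number at least a constant times $\eta^{-5/2}$. As $\eta\to0$, the GMQ loss attains $\eta^{-5/2}|\ln\eta|^{5/6}$, whereas Gaussian and logistic smoothing need $\eta^{-3}$ up to logarithms. An explicit algebraic loss with two shape parameters attains the lower bound.

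## 1. Introduction

Quantile regression (QR) goes back to Koenker and Bassett [13]. Given observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ and a convex loss $\rho$, put

$$
R_{n,\rho}(\beta)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^\top\beta),\qquad \hat\beta_\rho\in\operatorname*{argmin}_{\beta\in\mathbb R^p}R_{n,\rho}(\beta). \tag{1.1}
$$

The QR estimator $\hat\beta$ at level $\tau\in(0,1)$ corresponds to the check loss $\rho_\tau(u)=u(\tau-\mathbb I(u<0))$.

The corner of $\rho_\tau$ is often smoothed before optimization. Horowitz [12] smoothed the indicator. Fernandes et al. [7] convolved the loss with a kernel, and He et al. [11] developed this approach for large data sets. Recently, Gao, Zheng and Zhu [8] proposed the GMQ loss

$$
\rho_{\tau,c}(u)=\frac{(2\tau-1)u+\sqrt{c^2+u^2}}{2}. \tag{1.2}
$$

Its second derivative decays like $|u|^{-3}$. Remark 2.2 of [8] argues that this slow decay gives gradient methods better curvature information than Gaussian smoothing. The evidence consists of simulations with $n/p=20$.

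A theory for fixed $p$ cannot detect such an effect. There the sample Hessian tends to its population value, which for small $c$ hardly depends on the kernel. We therefore let $p$ grow proportionally to $n$. Since shape parameters of different losses are not comparable, we compare losses at equal distance $\eta=\lim\|\hat\beta_\rho-\hat\beta\|$ from the QR estimator. We measure curvature by the condition number $\kappa$ of $\nabla^2R_{n,\rho}(\hat\beta_\rho)$.

We obtain three results for the Gaussian linear model of Assumptions 1 and 2. In each, $n\to\infty$ with the loss fixed.

1. Every admissible smooth convex loss, as defined in Section 2.1, satisfies $\kappa\gtrsim\eta^{-5/2}$. The constant does not depend on the loss (Theorem 2.1).
2. The GMQ loss has $\kappa\asymp\eta^{-5/2}|\ln\eta|^{5/6}$ as $c\to0$. Gaussian and logistic kernels lose a power of $\eta$, as does every other power tail with a finite mean (Theorem 2.2). Thus cubic decay is the best power decay, and the GMQ loss can be improved by a logarithmic factor at most.
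3. An algebraic loss with two shape parameters removes this logarithm. Rescaling a single regular kernel can lower the exponent $5/6$ to any number above $1/3$, but not to $1/3$ (Theorem 2.3).

Classical smoothing theory [16] compares the error in the objective value with the largest curvature. Here the smallest curvature matters as well. In the proportional regime, the limiting error of one M-estimator is known [5, 6, 18], as is the solvability of its defining equations [3]. Bellec and Koriyama [4] and Koriyama et al. [14] derived equations for the correlation of two M-estimators with smooth losses. Our Lemma 2.1 adapts these results to include the check loss, and we claim no novelty for its equations.

The closest work on curvature is that of Asgari, Montanari and Saeed [1]. They obtain the limiting spectral distribution of the Hessian from the Kac–Rice formula; see also [15]. We use the same conditioning idea, with a second moment bound that also controls the smallest eigenvalue. To our knowledge, none of these works compares accuracy with conditioning or optimizes that comparison over losses.

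The proof passes through the $L^2$ distance $\Delta$ between the effective scores of $\rho$ and $\rho_\tau$. We show that $\Delta\lesssim\eta^{3/2}$ for small $\eta$. After a common normalization, the largest Hessian eigenvalue is $\gtrsim\Delta^{-1}$ and the smallest is $\lesssim\Delta^{2/3}$.

Section 2 introduces the losses and states the lemmas and theorems. Section 3 concludes. The proofs of the lemmas are in the appendix.

## 2. Main results

### 2.1. Smoothed loss functions

We call $\rho$ *admissible* if it is convex and Lipschitz, has exactly one minimizer, and has a bounded continuous second derivative. It need not be a convolution or have the asymptotes of $\rho_\tau$.

A *regular kernel* is a positive, even, continuous probability density $k$ that is nonincreasing on $[0,\infty)$ and has a finite first absolute moment. The loss $\rho=\rho_\tau*k$ is then admissible, and

$$
\rho''=k,\qquad \rho'(u)=\tau-S(u),\qquad S(u):=\int_u^\infty k .
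$$

For a regular kernel $K$, write $K_c(u)=K(u/c)/c$. The GMQ loss equals $\rho_\tau*K_c$ with $K(u)=\frac12(1+u^2)^{-3/2}$, as is also noted in [20, Appendix C.5].

For $0<c<1$ and $\theta=c^{2/3}$, we define the two-scale loss

$$
\tilde\rho_{\tau,c}(u)=(1-\theta)\left(\rho_{\tau,c}(u)-\frac{c^2}{4\sqrt{c^2+u^2}}\right)+\theta\,\rho_{\tau,\theta}(u). \tag{2.1}
$$

It is the convolution of $\rho_\tau$ with the regular kernel

$$
\tilde\rho_{\tau,c}''(u)=\frac{3(1-\theta)c^4}{4(c^2+u^2)^{5/2}}+\frac{\theta^3}{2(\theta^2+u^2)^{3/2}}. \tag{2.2}
$$

This kernel keeps the GMQ tail $c^2/(2|u|^3)$ for $|u|\gg\theta$, but has less mass on $c\ll|u|\ll\theta$.

### 2.2. Linear quantile regression with a smoothed loss function

The following assumptions are in force throughout.

**Assumption 1.** The $x_i$ are independent $N(0,I_p)$ vectors, and $p/n\to\gamma\in(0,1)$.

**Assumption 2.** We have $y_i=x_i^\top\beta^*+\varepsilon_i$. The errors are i.i.d. and independent of the covariates. They have finite variance and a positive continuous density $f$.

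Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $H=\nabla^2R_{n,\rho}(\hat\beta_\rho)$. Put $\kappa=\lambda_{\max}/\lambda_{\min}$, with $\kappa=\infty$ if $H$ is singular. Every inequality for these random quantities is asserted with probability tending to one (w.h.p.) as $n\to\infty$, the loss being fixed. Constants in $\lesssim$ and $\asymp$ depend only on $(\tau,\gamma,f)$. In statements about a family $K_c$, they may also depend on $K$.

Let $\varepsilon\sim f$ and $\xi\sim N(0,1)$ be independent. For $\alpha,b>0$, define

$$
P_b(z)=\operatorname*{argmin}_u\{b\rho(u)+\tfrac12(u-z)^2\},\qquad g_b(z)=z-P_b(z),
$$

$$
Z=\varepsilon+\alpha\xi,\qquad r=P_b(Z),\qquad F=g_b(Z)/\alpha .
$$

Both $P_b$ and $g_b$ are nondecreasing and 1-Lipschitz. We call $F=F(\varepsilon,\xi)$ the effective score and write $F'=\partial_\xi F\in[0,1]$. The parameters $(\alpha,b)$ are chosen to solve

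$$
\mathbb EF^2=\gamma,\qquad \mathbb E[\xi F]=\mathbb EF'=\gamma. \tag{2.3}
$$

A subscript $0$, as in $\alpha_0,b_0,F_0$, refers to the check loss. For $q\in[-1,1]$, let $U_qF=\mathbb E[F(\varepsilon,\xi')\mid\varepsilon,\xi]$. Here $(\xi,\xi')$ is a standard Gaussian pair with correlation $q$, independent of $\varepsilon$.

**Lemma 2.1.** *Let $\rho$ be admissible or the check loss. Then (2.3) has a solution. For any solution and any choice of minimizers, the following hold in probability.*

*(i) $\|\hat\beta_\rho-\beta^*\|\to\alpha$. The empirical law of $(\varepsilon_i,y_i-x_i^\top\hat\beta_\rho)$ converges to the law of $(\varepsilon,r)$ in the Wasserstein distance $W_2$.*

*(ii) $\|\hat\beta_\rho-\hat\beta\|\to\eta$, where*

$$
\eta^2=(\alpha-\alpha_0)^2+2\alpha\alpha_0(1-q) \tag{2.4}
$$

*and $q$ is the unique solution in $[-1,1]$ of $\mathbb E[F\,U_qF_0]=\gamma q$.*

For admissible $\rho$, put $w=\rho''(r)$, so that $F'=bw/(1+bw)$. Define

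$$
A=\mathbb E[F'(1-F')],\quad B=\frac{\mathbb E[w(\varepsilon-r)^2]}{\alpha^2},\quad L=\sup\rho'',\quad \Delta^2=\mathbb E(F-F_0)^2 .
$$

The next lemma locates both ends of the Hessian spectrum.

**Lemma 2.2.** *Let $\rho$ be admissible and $\delta>0$. Then*

$$
\mathbb Ew-\delta\le\lambda_{\max}\le4L,\qquad \lambda_{\min}\le\frac Ab+\delta .
$$

*If $\rho''>0$ everywhere, then also*

$$
\lambda_{\min}\ge\frac{A}{4b}\left(1+4\sqrt{L/B}\right)^{-2}-\delta .
$$

We now compare these quantities with $\Delta$.

**Lemma 2.3.** *For every admissible $\rho$, we have $\Delta>0$ and*

$$
\Delta^2\asymp(1-q)^{3/2},\qquad A\le7\Delta^{2/3},\qquad 1+b\,\mathbb Ew\gtrsim\Delta^{-1}.
$$

The three lemmas give the lower bound.

**Theorem 2.1.** *Under Assumptions 1 and 2, there is a constant $c_0=c_0(\tau,\gamma,f)>0$ such that every admissible loss satisfies $\eta>0$ and*

$$
\mathbb P\left(\kappa\ge c_0\,\eta^{-5/2}\right)\to1 .
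$$

*Proof.* Since $\Delta>0$, we have $q<1$ and $\eta>0$. Since $\kappa\ge1$, it suffices to treat $\eta$ below a small constant. If $\eta\le\alpha_0/2$, then (2.4) gives $\alpha\ge\alpha_0/2$ and $1-q\le\eta^2/\alpha_0^2$. Hence $\Delta\lesssim\eta^{3/2}$. For small $\eta$, Lemma 2.3 then gives $b\,\mathbb Ew\gtrsim\Delta^{-1}$. By Lemma 2.2,

$$
\kappa\ge\frac{b\,\mathbb Ew}{2A}\gtrsim\Delta^{-5/3}\gtrsim\eta^{-5/2}.\qquad\square
$$

### 2.3. Comparison of kernels and sharpness

For a regular kernel $k$, let $h\in(0,1/2)$ solve $S(h)=h$, and put

$$
V=\int_0^h uS(u)\,du,\qquad \mathcal E^2=V+\int_h^\infty S(u)^2\,du .
$$

**Lemma 2.4.** *There is a constant $c_1=c_1(\tau,\gamma,f)>0$ with the following property. If $k$ is regular and $\mathcal E\le c_1h$, then (2.3) for $\rho=\rho_\tau*k$ has a solution with*

$$
b\asymp1,\qquad A\asymp h,\qquad \min\{\mathbb Ew,B\}\gtrsim\int_{-1}^1k^2,\qquad V\lesssim\eta^3\lesssim\mathcal E^2 .
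$$

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, let $K$ be regular, and let $\rho=\rho_\tau*K_c$. For all sufficiently small $c$, we have $\lambda_{\max}\asymp c^{-1}$, and the orders in the table hold. Tail index $\nu$ means $K(u)\asymp(1+|u|)^{-1-\nu}$.*

| Kernel | $\lambda_{\min}$ | $\eta$ | $\kappa$ |
|---|---|---|---|
| index $1<\nu<2$ | $c^{\nu/(\nu+1)}$ | $c^{\nu/(\nu+1)}$ | $\eta^{-2-1/\nu}$ |
| **GMQ** ($\nu=2$) | $c^{2/3}$ | $(c^2\lvert\ln c\rvert)^{1/3}$ | $\eta^{-5/2}\lvert\ln\eta\rvert^{5/6}$ |
| index $\nu>2$ | $c^{\nu/(\nu+1)}$ | $c^{2/3}$ | $\eta^{-3+3/(2\nu+2)}$ |
| logistic | $c\lvert\ln c\rvert$ | $c^{2/3}$ | $\eta^{-3}\lvert\ln\eta\rvert^{-1}$ |
| Gaussian | $c\lvert\ln c\rvert^{1/2}$ | $c^{2/3}$ | $\eta^{-3}\lvert\ln\eta\rvert^{-1/2}$ |

*Proof.* Put $\bar K(u)=\int_u^\infty K$ and $\bar V(T)=\int_0^Tu\bar K(u)\,du$. Then $h=cT$, where $\bar K(T)=cT$, and $V=c^2\bar V(T)$. Since $K>0$, we have $T\to\infty$ as $c\to0$. Therefore

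$$
\mathcal E^2\le h\int_0^\infty S\lesssim hc=o(h^2),
$$

so Lemma 2.4 applies and $\eta\to0$. Also $L\asymp\int_{-1}^1K_c^2\asymp1/c$. Lemma 2.2 now gives

$$
\lambda_{\max}\asymp\frac1c,\qquad\lambda_{\min}\asymp cT,\qquad\kappa\asymp\frac1{c^2T},\qquad \eta^3\gtrsim c^2\bar V(T). \tag{2.5}
$$

Each listed kernel satisfies $\int_T^\infty\bar K^2\lesssim T\bar K(T)^2$ for large $T$. Thus $\int_h^\infty S^2\lesssim h^3\le2V$, and $\eta^3\asymp c^2\bar V(T)$.

For tail index $\nu$, we have $T\asymp c^{-1/(\nu+1)}$. The quantity $\bar V(T)$ has order $T^{2-\nu}$, $\ln T$ or $1$ according as $\nu<2$, $\nu=2$ or $\nu>2$. For the logistic and Gaussian kernels, $\bar V(T)\asymp1$, while $T\asymp|\ln c|$ and $T\asymp|\ln c|^{1/2}$, respectively. Substitution gives the table. $\square$

Only a logarithm separates the GMQ loss from Theorem 2.1. The last theorem shows what it takes to remove it.

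**Theorem 2.3.** *Let Assumptions 1 and 2 hold.*

*(i) For all sufficiently small $c$, the two-scale loss (2.1) has $\eta\asymp c^{2/3}$ and $\kappa\asymp\eta^{-5/2}$.*

*(ii) There is no regular kernel $K$ for which $\rho_\tau*K_c$ satisfies $\kappa\lesssim\eta^{-5/2}|\ln\eta|^{1/3}$ for all sufficiently small $c$.*

*(iii) For each $\delta>0$, some regular kernel $K$ gives $\kappa\asymp\eta^{-5/2}|\ln\eta|^{1/3+\delta}$ for all sufficiently small $c$.*

*Proof.* (i) For $u>0$, the kernel (2.2) has

$$
S(u)\asymp\min\{1,c^4/u^4\}+\theta\min\{1,\theta^2/u^2\}.
$$

The number $h$ lies between $\theta$ and $S(\theta)\asymp\theta$, so $h\asymp\theta$. Integration gives $V\asymp\mathcal E^2\asymp c^2$, and in particular $\mathcal E=o(h)$. Moreover, $L\asymp\int_{-1}^1k^2\asymp1/c$. Lemmas 2.2 and 2.4 give $\eta\asymp\lambda_{\min}\asymp c^{2/3}$ and $\lambda_{\max}\asymp1/c$.

(ii) By (2.5),

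$$
\kappa\eta^{5/2}\gtrsim\left(cT^3\,\bar V(T)^{-5/2}\right)^{-1/3},\qquad cT^3=T^2\bar K(T)=T\bar V'(T). \tag{2.6}
$$

Suppose the stated bound held. Since $\eta\gtrsim c^{2/3}$, we would have $cT^3\bar V(T)^{-5/2}\gtrsim1/|\ln c|$. As $\bar V(T)\gtrsim1$, this forces $|\ln c|\lesssim\ln T$. Every large $T$ corresponds to a small $c$, so

$$
\bar V'(T)\,\bar V(T)^{-5/2}\gtrsim\frac1{T\ln T}\quad\text{for all large }T.
$$

The left side is integrable at infinity and the right side is not, a contradiction.

(iii) Take $K(u)$ proportional to $(1+|u|)^{-3}\{\ln(e+|u|)\}^{-1-3\delta}$. Then $\bar V(T)\asymp1$, and $\eta\asymp c^{2/3}$ as in Theorem 2.2. Hence (2.6) is two-sided. Finally, $cT^3\asymp(\ln T)^{-1-3\delta}$ and $\ln T\asymp|\ln\eta|$. $\square$

**Remark 2.1.** Gradient descent with constant step $s$ has linearization $I-sH$ at $\hat\beta_\rho$. The smallest spectral radius over all $s$ is $(\kappa-1)/(\kappa+1)$. The theorems therefore determine the order of the best local rate of this method at a given accuracy, and they support the curvature argument of [8]. They do not bound the number of Barzilai–Borwein iterations.

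**Remark 2.2.** In this model $\mathbb E[x_i\rho'(\varepsilon_i)]=0$, so the population smoothing bias is zero. The distance $\eta$ is purely a sample effect. For the GMQ loss, its order is the cube root of the bias bound $c^2|\ln c|$ stated in [8] for fixed $p$.

## 3. Conclusion

In the proportional Gaussian model, the best condition number of an admissible loss at a small distance $\eta$ from quantile regression has order $\eta^{-5/2}$. The GMQ loss is within a factor $|\ln\eta|^{5/6}$ of this limit and is polynomially better than Gaussian or logistic smoothing. The loss (2.1) reaches the limit, and its gradient still needs only arithmetic and square roots.

Our results let $n\to\infty$ before $c\to0$. They do not cover shape parameters that shrink with $n$, an intercept, non-Gaussian covariates, or errors of infinite variance.

## References

[1] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

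[2] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57 (2011).

[3] P. C. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv preprint (2023).

[4] P. C. Bellec, T. Koriyama. Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070.

[5] D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166 (2016).

[6] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110 (2013).

[7] M. Fernandes, E. Guerre, E. Horta. Smoothing quantile regressions. *J. Bus. Econom. Statist.* 39 (2021).

[8] W. Gao, D. Zheng, H. Zhu. Quantile regression with generalized multiquadric loss function. arXiv:2512.12340.

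[9] C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. *Inf. Inference* 12 (2023); arXiv:2109.11905.

[10] A. Guntuboyina, H. Leeb. Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electron. Commun. Probab.* 14 (2009).

[11] X. He, X. Pan, K. M. Tan, W.-X. Zhou. Smoothed quantile regression with large-scale inference. *J. Econometrics* 232 (2023).

[12] J. L. Horowitz. Bootstrap methods for median regression models. *Econometrica* 66 (1998).

[13] R. Koenker, G. Bassett. Regression quantiles. *Econometrica* 46 (1978).

[14] T. Koriyama, P. Patil, J.-H. Du, K. Tan, P. C. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

[15] A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *Proc. MSML* (2020).

[16] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103 (2005).

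[17] J. W. Silverstein, Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54 (1995).

[18] C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64 (2018).

[19] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT* (2015).

[20] Complex phase retrieval via conditional quantiles: finite-sample recovery without noise moments. arXiv:2612.32056.

## Appendix A. Proofs of the lemmas

By equivariance we take $\beta^*=0$. Let $X$ be the design matrix and $\boldsymbol\varepsilon$ the error vector. Standard Gaussian bounds give $\|X\|\le2\sqrt n$ w.h.p., and $\min_i\|x_i\|^2/p\to1$ in probability. We use three known results.

**(G) Gordon's inequality** [19, Theorem 3]. Let $G$, $\boldsymbol\xi$ and $\boldsymbol\zeta$ be a matrix and two vectors with independent standard normal entries. Let $\mathcal B,\mathcal V$ be compact and $\Gamma$ continuous. For every $x$,

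$$
\mathbb P\Big(\min_{\beta\in\mathcal B}\max_{v\in\mathcal V}\{v^\top G\beta+\Gamma(v)\}<x\Big)\le2\,\mathbb P\Big(\min_{\beta\in\mathcal B}\max_{v\in\mathcal V}\{\|\beta\|v^\top\boldsymbol\xi+\|v\|\boldsymbol\zeta^\top\beta+\Gamma(v)\}\le x\Big).
$$

**(SE) State evolution** ([2], in the matrix-valued form of [9]). For $j=0,1$, let $g_j$ be Lipschitz, and suppose that $F_j=g_j(\varepsilon+\alpha_j\xi)/\alpha_j$ satisfies (2.3). Start from independent $\beta_j^0\sim N(0,\alpha_j^2I_p/p)$ and $z_j^0=\boldsymbol\varepsilon-X\beta_j^0$. Run the iteration of [5]:

$$
\beta_j^{t+1}=\beta_j^t+\frac{X^\top g_j(z_j^t)}{\gamma n},\qquad z_j^{t+1}=\boldsymbol\varepsilon-X\beta_j^{t+1}+g_j(z_j^t).
$$

There are jointly Gaussian standard variables $\xi_j^t$, independent of $\varepsilon$, with

$$
\mathbb E[\xi_j^{t+1}\xi_l^{s+1}]=\gamma^{-1}\mathbb E[F_j(\varepsilon,\xi_j^t)F_l(\varepsilon,\xi_l^s)],
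$$

such that the following limits hold in probability over any fixed number of steps. The empirical law of $(\varepsilon_i,(z_{j,i}^t)_{j,t})$ converges in $W_2$ to that of $(\varepsilon,(\varepsilon+\alpha_j\xi_j^t)_{j,t})$. Also $\langle\beta_j^t,\beta_l^s\rangle\to\alpha_j\alpha_l\mathbb E[\xi_j^t\xi_l^s]$.

**(MP) The Marchenko–Pastur theorem** [17]. Let $\tilde G$ be an $n\times(p-1)$ standard Gaussian matrix. Let $W$ be deterministic and diagonal, with entries in $[0,L]$ whose empirical law tends to that of $w$. Then the spectral distribution of $\tilde G^\top W\tilde G/n$ converges almost surely to a law $\mu$. For $z<0$, the function $m(z)=\gamma\int(\lambda-z)^{-1}d\mu(\lambda)$ satisfies

$$
zm=\mathbb E\frac{wm}{1+wm}-\gamma. \tag{A.1}
$$

### Proof of Lemma 2.1

*Step 1: existence.* Let $u_0$ minimize $\rho$. For fixed $\alpha$, the quantity $\mathbb Eg_b(Z)^2$ increases continuously in $b$ from $0$ to $\mathbb E(Z-u_0)^2>\alpha^2$. The increase is strict because $g_b(+\infty)=b\rho'(+\infty)$. So the first equation in (2.3) defines a continuous function $b(\alpha)$.

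As $\alpha\to0$, we have $b(\alpha)\to0$, and $v=g_b(Z)/b\in\partial\rho(r)$ tends boundedly to $\rho'(\varepsilon)$ almost surely. Thus $\mathbb E[\xi F]=\sqrt\gamma\,\mathbb E[\xi v]/(\mathbb Ev^2)^{1/2}\to0$.

As $\alpha\to\infty$, pass to a subsequence with $b/\alpha\to\ell\in[0,\infty]$. Then $F$ converges in $L^2$ to the projection $\bar F$ of $\xi$ onto $[\ell\rho'(-\infty),\ell\rho'(+\infty)]$. Since $\mathbb E\bar F^2=\gamma\in(0,1)$, we have $0<\ell<\infty$. Hence $\mathbb E[\xi\bar F]>\mathbb E\bar F^2=\gamma$. The intermediate value theorem gives a solution.

*Step 2: correlations.* Apply (SE) with $F_0$ and $F_1=F$. Correlations evolve by the maps $M_{jl}(q)=\gamma^{-1}\mathbb E[F_jU_qF_l]$, which send $[-1,1]$ continuously into itself. For $|q|<1$, Gaussian integration by parts gives

$$
0\le M_{jl}'(q)=\gamma^{-1}\mathbb E[F_j'(\varepsilon,\xi)F_l'(\varepsilon,\xi')]<1 .
$$

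The last inequality is strict because $(\xi,\xi')$ has a positive density, $g_j'$ is not a.e. zero, and $g_l'$ is not a.e. one. So each map strictly decreases distances on a compact interval, and its iterates converge to its unique fixed point.

Since $M_{jj}(1)=1$, we get $\mathbb E[\xi_j^t\xi_j^{t+1}]\to1$ as $t\to\infty$. Likewise $\mathbb E[\xi_0^t\xi_1^t]\to q$. Moreover, $\boldsymbol\varepsilon-X\beta_j^{t+1}=z_j^{t+1}-g_j(z_j^t)$. Thus (i) and (ii) hold for the iterates when $n\to\infty$ and then $t\to\infty$. In the same limit, $R_{n,\rho}(\beta_1^t)\to R_*:=\mathbb E\rho(r)$. It remains to show that the iterates approach the minimizers.

*Step 3: other radii have larger risk.* Fix $s>0$ with $s\ne\alpha$, and put $b'=bs/\alpha$. Let $\rho^*$ be the convex conjugate of $\rho$. For $v=v(\varepsilon,\xi)$, define

$$
\mathcal L(v)=\mathbb E\Big[v(\varepsilon+s\xi)-\rho^*(v)-\frac{b'v^2}2\Big]-\frac{s^2\gamma}{2b'},
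$$

where the first term is the product of $v$ and $\varepsilon+s\xi$. For $v_*=g_b(Z)/b$, we have $\rho^*(v_*)=v_*r-\rho(r)$, and (2.3) gives $\mathcal L(v_*)=R_*$.

The integrand is strictly concave in $v$, with pointwise maximizer $v_s=g_{b'}(\varepsilon+s\xi)/b'$. The pair $(\varepsilon+s\xi,\varepsilon+\alpha\xi)$ has a positive density, and $g_b$ is not constant. So $v_s\ne v_*$ with positive probability, and $\mathcal L(v_s)>R_*$.

Truncate the argument $\varepsilon+s\xi$ of $v_s$ at a large level. By dominated convergence, the resulting $v$ still has $\mathcal L(v)>R_*$. It takes values in a compact interval $D$ on which $\rho^*$ is continuous. Now

$$
nR_{n,\rho}(\beta)\ge\max_{\mathbf v\in D^n}\Big\{\mathbf v^\top(\boldsymbol\varepsilon-X\beta)-\sum_i\rho^*(v_i)\Big\}.
$$

Apply (G) on the sphere $\|\beta\|=s$, and choose $v_i=v(\varepsilon_i,\xi_i)$ on its right side. By the law of large numbers, the resulting lower bound, divided by $n$, tends to

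$$
\mathbb E[v\cdot(\varepsilon+s\xi)-\rho^*(v)]-s\sqrt{\gamma\,\mathbb Ev^2}\ \ge\ \mathcal L(v)>R_* .
$$

*Step 4: stability.* Fix $0<\delta<\alpha$. By Step 3 there is $a>0$ such that, w.h.p., the convex set $\{R_{n,\rho}\le R_*+a\}$ misses both spheres of radii $\alpha\pm\delta$. For every large fixed $t$, it w.h.p. contains $\beta_1^t$, which lies between the spheres. Hence the whole set lies between them, and minimizers exist.

The parallelogram law, applied to two points of this set and their midpoint, bounds its diameter by $4\sqrt{\alpha\delta}$. So every minimizer is within this distance of $\beta_1^t$. The same argument applies to the check loss. Letting $\delta\to0$ and using $\|X\|\le2\sqrt n$ completes the proof. $\square$

### Proof of Lemma 2.2

Let $\psi$ be the vector of values of $\rho'$ at the fitted residuals. Let $W=\operatorname{diag}(w_i)$ contain the corresponding values of $\rho''$, so that $H=X^\top WX/n$. By Lemma 2.1, the empirical law of the $w_i$ tends to that of $w$. The bounds on $\lambda_{\max}$ follow from

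$$
\frac1n\sum_iw_i\frac{\|x_i\|^2}p=\frac{\operatorname{tr}H}p\le\lambda_{\max}\le\frac{L\|X\|^2}n .
$$

For $\lambda_{\min}$ we may work on the event $\Omega=\{H\succ0,\ \hat\beta_\rho\ne0,\ \psi\ne0\}$. Indeed, the last two conditions hold w.h.p. The upper bound is trivial for singular $H$, and $H\succ0$ almost surely if $\rho''>0$.

*Step 1: decoupling the weights from the design.* Choose measurably an orthogonal matrix $O$ with first column $\hat\beta_\rho/\|\hat\beta_\rho\|$, depending only on $\hat\beta_\rho$. Write $XO=(u,G)$. Both $\psi$ and $W$ are functions of $\mathcal F=(\boldsymbol\varepsilon,\hat\beta_\rho,u)$.

Given $\mathcal F$, let $\mathbb Q$ be the law of $\Pi_\psi\tilde G$. Here $\tilde G$ is an independent standard Gaussian matrix and $\Pi_\psi$ projects onto $\psi^\perp$. We claim that, for every event $E$,

$$
\mathbb P(E\mid\mathcal F,\Omega)\le p\,\mathbb Q(E)^{1/2}. \tag{A.2}
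$$

Fix $\boldsymbol\varepsilon$ and put $\Phi(X,\beta)=X^\top\rho'(\boldsymbol\varepsilon-X\beta)$. By convexity, a zero of $\Phi$ with positive definite Hessian is the unique minimizer. So $\Omega$ is open, and on it $X\mapsto\hat\beta_\rho$ is $C^1$ with derivative $(X^\top WX)^{-1}D_X\Phi$.

For fixed $\beta$, we have $O^\top\Phi=(u^\top\psi,G^\top\psi)$, where $\psi=\rho'(\boldsymbol\varepsilon-\|\beta\|u)$ does not involve $G$. This map is a submersion at the points considered. Indeed, $\psi\ne0$, and the derivative of $u^\top\psi$ in the direction $u$ is $-\|\beta\|u^\top Wu\ne0$. By the coarea formula, the law of $X$ on $\Omega$ given $\hat\beta_\rho=\beta$ is proportional to

$$
e^{-(\|u\|^2+\|G\|_F^2)/2}\,\det(X^\top WX)\ \delta_0(u^\top\psi)\,du\ \delta_0(G^\top\psi)\,dG,
$$

where $\delta_0$ denotes the coarea measure on the indicated zero set. Consequently, given $\mathcal F$, the matrix $G$ has density $\mathcal D/\mathbb E_{\mathbb Q}\mathcal D$ with respect to $\mathbb Q$, where $\mathcal D=\det(X^\top WX)$.

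Taking a Schur complement gives $\mathcal D=(u^\top Wu)\det(\tilde G^\top M\tilde G)$, with $M\succeq0$ determined by $\mathcal F$. Diagonalize $M$ and apply the Cauchy–Binet formula. In law, $\mathcal D$ becomes a nonnegative combination of squared $(p-1)\times(p-1)$ minors of a standard Gaussian matrix.

Each squared minor is distributed as a product of independent variables $\chi_1^2,\dots,\chi_{p-1}^2$. The ratio of its $L^2$ and $L^1$ norms is therefore

$$
\Big(\prod_{j=1}^{p-1}\frac{j+2}j\Big)^{1/2}=\sqrt{p(p+1)/2}\le p .
$$

Minkowski's inequality gives the same bound for $\mathcal D$, and Cauchy–Schwarz gives (A.2).

It now suffices to prove bounds whose failure probability under $\mathbb Q$ is exponentially small in $n$. By passing to subsequences, we may treat the weights as deterministic with a convergent empirical law.

*Step 2: upper bound.* The right side of (A.1) is strictly increasing in $m>0$, and by (2.3) it vanishes at $m=b$. Hence $m(z)<b$ for $z<0$, and $m(z)\uparrow b$ as $z\uparrow0$. At $m=b$, we have $dz/dm=A/b^2$. By monotone convergence,

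$$
\gamma\int\lambda^{-1}d\mu=b,\qquad\gamma\int\lambda^{-2}d\mu=b^2/A .
$$

Thus $\inf\operatorname{supp}\mu\le A/b$. The expected number of eigenvalues of $\tilde G^\top W\tilde G/n$ below $A/b+\delta$ is therefore at least a positive multiple of $n$.

Changing one row of $\tilde G$ changes this number by at most two. By the bounded differences inequality, as in [10], there are at least two such eigenvalues outside an exponentially small event. The span of their eigenvectors contains a unit vector $v$ with $\psi^\top\tilde Gv=0$. For this vector $Gv=\tilde Gv$, so $\lambda_{\min}\le A/b+\delta$.

*Step 3: lower bound.* Let $\Pi$ project onto the orthogonal complement of $W^{1/2}u$ and $W^{1/2}\psi$. Let $\sigma$ be the smallest singular value of $\Pi W^{1/2}G$, which equals $\Pi W^{1/2}\tilde G$ under $\mathbb Q$.

The matrix $W^{1/2}\Pi W^{1/2}$ differs from $W$ by rank at most two. Its eigenvalues $\mu_i\in[0,L]$ therefore have the same limiting law as the $w_i$. By rotation invariance,

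$$
\sigma\overset d=\min_{\|\beta\|=1}\max_{v\in\mathcal V}v^\top\tilde G\beta,\qquad\mathcal V=\{(\sqrt{\mu_i}\,y_i)_i:\|y\|\le1\}.
$$

Put $\pi_i=b\mu_i/(1+b\mu_i)$. The averages of $\pi_i$ and $\pi_i^2$ tend to $\gamma$ and $\gamma-A$. In (G), choose the vector $v\in\mathcal V$ with entries

$$
v_i=\pi_i\xi_i\Big/\Big(b\sum_j\pi_j(1-\pi_j)\xi_j^2\Big)^{1/2}.
$$

By Bernstein's inequality, for any $\delta'>0$ and outside an exponentially small event,

$$
\frac\sigma{\sqrt n}\ge\frac{\gamma-\sqrt{\gamma(\gamma-A)}}{\sqrt{bA}}-\delta'\ge\sqrt{\frac A{4b}}-\delta' .
$$

By (A.2), this also holds w.h.p. under $\mathbb P$.

Finally, let $a^2+\|v\|^2=1$ and $N=\|W^{1/2}(au+Gv)\|$. Applying $\Pi$ gives $\|v\|\le N/\sigma$. Since $\sigma\le\|W^{1/2}G\|\le2\sqrt{nL}$,

$$
|a|\,\|W^{1/2}u\|\le N+2\sqrt{nL}\,\|v\|\le4\sqrt{nL}\,N/\sigma .
$$

Lemma 2.1 gives $\|W^{1/2}u\|^2/n\to B$. Hence $1\le|a|+\|v\|\le(N/\sigma)(1+4\sqrt{L/B}+o_{\mathbb P}(1))$. Minimizing $N^2/n$ proves the lower bound. $\square$

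### Proof of Lemma 2.3

We have $F_0'=\mathbb I(\xi\in I)$, where

$$
I=\{x:\ \varepsilon+\alpha_0x\in[b_0(\tau-1),b_0\tau]\}
$$

is an interval of length $b_0/\alpha_0$. Write $d=F-F_0$.

*Step 1: the correlation.* Put $J(s)=\mathbb E[F_0U_sF_0]-\gamma s$. Then $J(1)=0$. As in Step 2 of the proof of Lemma 2.1,

$$
-J'(s)=\mathbb P(\xi\in I,\ \xi'\notin I),
$$

where $\xi,\xi'$ have correlation $s$.

For $0\le s<1$, write $\xi=M+N$ and $\xi'=M-N$. Here $M$ and $N$ are independent centered normals with variances $(1+s)/2$ and $(1-s)/2$. For exactly one of $\xi,\xi'$ to lie in $I$, it is necessary that $M$ be within $|N|$ of an endpoint. Up to a null set, this is also sufficient if $2|N|\le|I|$.

The density of $M$ is bounded above. When $|\varepsilon|\le1$, it is bounded below within distance $|I|$ of the endpoints. So $-J'(s)\asymp\sqrt{1-s}$ on $[0,1)$. Since $J$ is bounded and nonincreasing, $J(s)\asymp(1-s)^{3/2}$ on $[-1,1]$.

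The operator $U_q$ is self-adjoint and $U_q^2=U_{q^2}$. Therefore

$$
\mathbb E(U_qF_0-F_0)^2=\gamma(1-q)^2+J(q^2)-2J(q)\lesssim J(q).
$$

Since $\mathbb EF^2=\mathbb EF_0^2$, we have $\mathbb E[dF_0]=-\Delta^2/2$. The equation for $q$ thus becomes

$$
\tfrac12\Delta^2-J(q)=\mathbb E[d\,(U_qF_0-F_0)].
$$

The right side is $O(\Delta\sqrt{J(q)})$. This forces $\Delta^2\asymp J(q)\asymp(1-q)^{3/2}$.

*Step 2: the curvature.* For $\delta>0$, let $\chi_\delta=\min\{1,\operatorname{dist}(\xi,I^c)/\delta\}$. The standard normal density is below $1/2$. Hence $\mathbb P(\xi\in I,\chi_\delta<1)\le\delta$ and $\mathbb E(\chi_\delta')^2\le1/\delta$. On $I$ we have $1-F'=-d'$, so integration by parts gives

$$
\mathbb E[(1-F')\chi_\delta]=\mathbb E[d\,(\chi_\delta'-\xi\chi_\delta)]\le\Delta(\delta^{-1/2}+1). \tag{A.3}
$$

Take $\delta=1$ and use $1/(1-F')=1+bw$. Cauchy–Schwarz yields

$$
(\mathbb E\chi_1)^2\le2\Delta\,(1+b\,\mathbb Ew).
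$$

The left side is positive and does not depend on $\rho$. This proves $\Delta>0$ and the last assertion.

Next, $\mathbb EF'=\mathbb P(\xi\in I)$ implies $\mathbb E[F';\xi\notin I]=\mathbb E[1-F';\xi\in I]$. By (A.3),

$$
A\le2\,\mathbb E[1-F';\xi\in I]\le2(\delta+\Delta\delta^{-1/2}+\Delta).
$$

Choosing $\delta=\Delta^{2/3}$ and using $\Delta\le2$ gives $A\le7\Delta^{2/3}$. $\square$

### Proof of Lemma 2.4

We will use $V\ge h^3/2$ and $\int_0^hu^2k(u)\,du=2V-h^3$.

*Step 1: comparison at equal parameters.* Let $P_{0,b}$ and $g_{0,b}$ refer to the check loss, and put $z=u+b\rho'(u)$, so that $P_b(z)=u$. For $u\ne0$, we have $P_{0,b}(b\rho'(u))=0$ and $P_{0,b}(u+b\rho_\tau'(u))=u$. Since $P_{0,b}$ is nondecreasing and 1-Lipschitz,

$$
|g_b(z)-g_{0,b}(z)|\le\min\{|u|,\,bS(|u|)\}.
$$

Uniformly for $b$ near $b_0$, it follows that

$$
\int(g_b-g_{0,b})^2dz\lesssim\int_0^hu^2(1+k)\,du+\int_h^\infty S^2(1+k)\,du\lesssim\mathcal E^2. \tag{A.4}
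$$

*Step 2: the parameters move by $O(\mathcal E)$.* Use the coordinates $x=(\ln(1/\alpha),\ln(b/\alpha))$, and let $x_0$ correspond to $(\alpha_0,b_0)$. Put $\Psi(x)=(\frac12\mathbb EF^2,\mathbb E[\xi F])$, and let $\Psi_0$ be the same map for the check loss. By (A.4), $|\Psi-\Psi_0|\lesssim\mathcal E$ on a fixed neighbourhood of $x_0$.

Let $Y=\varepsilon/\alpha_0+\xi$ and $m_j=\mathbb E[Y^j\xi^{2-j};\xi\in I]$. At $x_0$, the partial derivatives of the effective score of the check loss are $(Y-\xi)\mathbb I(\xi\in I)$ and $F_0\mathbb I(\xi\notin I)$. By dominated convergence, $\Psi_0$ is differentiable there, with Jacobian

$$
\mathcal J=\begin{pmatrix}m_2-m_1&\gamma-m_2\\ m_1-m_0&\gamma-m_1\end{pmatrix},\qquad\det\mathcal J=(m_2-m_1)^2+(\gamma-m_2)(m_2-2m_1+m_0).
$$

The determinant is positive, because $\gamma-m_2=\mathbb E[F_0^2;\xi\notin I]>0$ and $m_2-2m_1+m_0=\mathbb E[\varepsilon^2;\xi\in I]/\alpha_0^2>0$.

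For a suitable constant $C$ and small $c_1$, the continuous map $x\mapsto x-\mathcal J^{-1}(\Psi(x)-\Psi_0(x_0))$ therefore sends the ball $|x-x_0|\le C\mathcal E$ into itself. Brouwer's theorem gives a solution of (2.3) with

$$
|\alpha-\alpha_0|+|b-b_0|\lesssim\mathcal E. \tag{A.5}
$$

In particular $b\asymp1$. The effective score of the check loss is locally Lipschitz in $x$ as a map into $L^2$, so (A.4) and (A.5) give $\Delta\lesssim\mathcal E$. By (2.4) and Lemma 2.3,

$$
\Delta^2\lesssim\eta^3\lesssim\mathcal E^2. \tag{A.6}
$$

*Step 3: the quantities $A$, $B$ and $\mathbb Ew$.* Let $\varphi_\alpha$ be the $N(0,\alpha^2)$ density. The density of $(\varepsilon,r)$ at $(e,u)$ is

$$
f(e)\,\varphi_\alpha(u+b\rho'(u)-e)\,(1+bk(u)).
$$

It is $\lesssim f(e)(1+k(u))$ everywhere, and $\gtrsim f(e)(1+k(u))$ for $|e|\le3$ and $|u|\le1$. Restricting to $2\le e\le3$ shows that $\mathbb Ew$ and $B$ are $\gtrsim\int_{-1}^1k^2$. Since $A=\mathbb E[bw/(1+bw)^2]$, we also get

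$$
\int_0^1\min\{1,k\}\lesssim A\lesssim\int_0^\infty\min\{1,k\}\le2h .
$$

As $k$ is nonincreasing on $[0,\infty)$, there is $s\ge0$ with $\int_0^\infty\min\{1,k\}=s+S(s)$. This is at least $h$, since either $s\ge h$ or $S(s)\ge h$. Moreover, $S(1)^2/2\le\int_h^1S^2\le\mathcal E^2$, so $S(1)\le h/2$ for small $c_1$. Hence $A\asymp h$.

*Step 4: the lower bound on $\eta$.* Let $|\varepsilon|\le1$. By (A.5), the condition $\xi\in I$ says that $Z$ lies in an interval whose endpoints are within $O(\mathcal E)$ of $b(\tau-1)$ and $b\tau$.

Put $\vartheta=\min\{1,b_0/4\}$, and suppose that $|r|\le\vartheta h$. Then $Z=r+b\rho'(r)$ lies in $[b(\tau-1),b\tau]$, at distance at least $bh-\vartheta h\ge b_0h/4$ from both endpoints. For small $c_1$ this implies $\xi\in I$, and therefore

$$
F-F_0=\varepsilon\,(1/\alpha-1/\alpha_0)-r/\alpha .
$$

Using Step 3 and the symmetry and monotonicity of $k$, we obtain

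$$
\Delta^2\gtrsim\inf_a\int_{-\vartheta h}^{\vartheta h}(u-a)^2(1+k)\,du\ge2\vartheta^3\int_0^hu^2(1+k)\,du\gtrsim V .
$$

Together with (A.6), this completes the proof. $\square$
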